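# Mind the Gap: Sharp Limits of Conic Bounds for Cardinality-Constrained Clustering and Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear and semidefinite relaxations of cardinality-constrained $K$-means clustering are exact on well-separated data. We ask which fraction of the optimal cost they certify when no separated clusters exist. For data that follow any continuous positive density on a cube, and for any share of outliers, we determine both bounds in the limit of many datapoints and small clusters. As the dimension grows, the linear program (LP) certifies $1/2$ of the optimal cost and the semidefinite program (SDP) certifies $e/\pi\approx0.865$. The second constant comes from a sharp inequality for positive definite probability densities. We also prove that, for one cluster with outliers, the worst-case integrality gap of both relaxations is exactly $2$.

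**Key words:** Semidefinite programming, $K$-means clustering, outlier detection, integrality gap, uncertainty principle

## 1. Introduction

$K$-means clustering serves two purposes. It discovers groups that are present in a dataset, and it divides datasets without such groups into compact pieces. The second use is common in quantization and load balancing, where the pieces often must have equal sizes.

This paper studies the selection of $K$ clusters of size $n$ from datapoints $\xi_1,\dots,\xi_N\in\mathbb R^d$, with the other $N-Kn\ge0$ points discarded as outliers:

$$
\begin{array}{ll}
\text{minimize}&\sum_{k=1}^K\sum_{i\in I_k}\big\|\xi_i-\tfrac1n\sum_{j\in I_k}\xi_j\big\|^2\\[1mm]
\text{subject to}& I_1,\dots,I_K\subseteq\{1,\dots,N\}\text{ disjoint},\quad |I_k|=n\ \ \forall k.
\end{array}\tag{$\mathcal P$}
$$

Rujeerapaiboon et al. (2019) introduced an LP relaxation $\mathcal R_{\rm LP}$ and an SDP relaxation $\mathcal R_{\rm SDP}$ of this problem and proved them exact under a separation condition. We call $\min\mathcal R/\min\mathcal P$ the *certified fraction* of a relaxation $\mathcal R$, and we ask for its value in the absence of separation.

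We have two reasons to ask. Firstly, the certified fraction limits the a-posteriori guarantee that any heuristic can receive, even one that returns the optimum. Secondly, the SDP is much slower to solve than the LP, yet the recovery theorem just mentioned does not distinguish between them.

Most theory on $K$-means relaxations concerns planted clusters; see Awasthi et al. (2015), Li et al. (2020) and Chen and Yang (2021) for the SDP of Peng and Wei (2007), and De Rosa et al. (2024) for LPs. Without separation, Mixon and Villar (2017) obtain factor-3 SDP certificates for mixtures of two Gaussians. Grandoni et al. (2022) show that a different LP has integrality gap at least $1.2157$. Piccialli and Sudoso (2023) compare SDP bounds for prescribed cluster sizes and use them within branch-and-cut. The optimal cost for many small clusters is the subject of quantization theory (Zamir and Feder 1996, Graf and Luschgy 2000). To our knowledge, no corresponding theory exists for the conic bounds.

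Our analysis builds on OpenAI (2026), which determines the exponential rate of the sphere packing bound of Cohn and Elkies (2003). The critical radius $\sqrt d/\pi$ comes from that work, and so do two ideas used in Section 3. One is to estimate a Mellin transform through the harmonic measure of a strip. The other is the multiplier (7), analyzed by the saddle point method. That work locates the last sign change of a function. We instead minimize a moment over functions that are nonnegative everywhere, together with their Fourier transforms. Section 3 does not rely on any of its theorems.

| Setting | LP | SDP | Source |
|---|---|---|---|
| separated clusters | $1$ | $1$ | Rujeerapaiboon et al. |
| continuous density, small clusters, any $d\ge3$ | $\le1/2$ | $\ge6/\pi^2$ | Corollary 1 |
| the same, $d\to\infty$ | $1/2$ | $e/\pi$ | Corollary 1 |
| worst case, $K=1$ | $1/2$ | $1/2$ | Theorem 3 |

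*Table 1. Certified fractions.*

Our contributions are the following.

1. We prove that every positive definite probability density on $\mathbb R^d$ with $f(0)\le1$ has second moment at least $d/\pi^2$, and that the constant $1/\pi^2$ is optimal.
2. We derive asymptotic formulas for both relaxations that hold for any number of outliers. They identify the SDP with this moment problem and yield the fractions $1/2$ and $e/\pi$.
3. We show that the advantage of the SDP can vanish on sparse random data. This settles its integrality gap for one cluster with outliers.

Section 2 states the relaxations, and Section 3 solves the moment problem. Sections 4 and 5 treat densely sampled and worst-case data, respectively. Section 6 concludes.

**Notation:** $\mathbb S^N$ denotes the symmetric $N\times N$ matrices, $\mathbf 1$ the vector of ones, and $D$ the matrix with entries $\|\xi_i-\xi_j\|^2$. We set $\operatorname{cost}(A)=\frac1{2n}\langle D,A\rangle$, so that a cluster $I$ contributes $\operatorname{cost}(\mathbf 1_I\mathbf 1_I^\top)$ to $\mathcal P$. The Fourier transform is $\hat f(w)=\int f(x)e^{-2\pi i\,w^\top x}dx$, and $\psi=\Gamma'/\Gamma$.

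## 2. Problem Formulation and Analysis

We write the relaxations in $0/1$ variables. Let $\mathcal C_{\rm LP}$ be the set of $(y,Y)\in\mathbb R^N\times\mathbb S^N$ with

$$
\mathbf 1^\top y=n,\quad Y\mathbf 1=ny,\quad \operatorname{diag}Y=y,\quad \max\{0,y_i+y_j-1\}\le Y_{ij}\le\min\{y_i,y_j\}.
$$

The set $\mathcal C_{\rm SDP}$ additionally requires $Y\succeq yy^\top$. With the respective set $\mathcal C$, the relaxations $\mathcal R_{\rm LP}$ and $\mathcal R_{\rm SDP}$ read

$$
\text{minimize }\operatorname{cost}(KY)\quad\text{subject to}\quad (y,Y)\in\mathcal C,\quad Ky\le\mathbf 1 .
$$

The original formulation has a further block of variables for the outliers. This block carries no cost, and it can always be completed because $\mathbf 1-Ky$ is a convex combination of binary vectors with $N-Kn$ ones.

For $N=Kn$, Rujeerapaiboon et al. also break the symmetry between the clusters. These *anchored* relaxations minimize $\operatorname{cost}(Y^1+(K-1)Y)$ subject to $(y^1,Y^1),(y,Y)\in\mathcal C$, $y^1+(K-1)y=\mathbf 1$ and $y^1_1=1$. All our results hold for them as well.

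We call a symmetric matrix $A$ a *kernel* if its entries lie in $[0,1]$, $\operatorname{diag}A=\mathbf 1$ and $A\mathbf 1=n\mathbf 1$.

**Lemma 1 (Feasible Solutions).**

(i) *Every feasible solution of $\mathcal P$ or of a relaxation has objective value $\operatorname{cost}(A)$ for some $A\in\mathbb S^N$ and $q\in\mathbb R^N$ with*
$$
0\le A_{ij}\le q_i\le1,\qquad A\mathbf 1=nq,\qquad \mathbf 1^\top q=Kn. \tag{1}
$$
*For the SDP, moreover, $A\succeq0$.*

(ii) *Let $A^Q$ be kernels on the parts $I_Q$ of a partition of the datapoints, and let $0\le\theta_Q\le\min\{1,K/2\}$ satisfy $\sum_Q\theta_Q|I_Q|=Kn$. Then $\min\mathcal R_{\rm LP}\le\sum_Q\theta_Q\operatorname{cost}(A^Q)$.*

(iii) *Let $N=Kn$ and $K\ge3$. If $I\ni1$ has size $n$ and $A$ is a kernel on its complement, then the anchored LP has value at most $\operatorname{cost}(\mathbf 1_I\mathbf 1_I^\top)+\operatorname{cost}(A)$.*

*Statements (ii) and (iii) hold for the SDP if the kernels are positive semidefinite.*

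*Proof.* For (i), take $A=\sum_k\mathbf 1_{I_k}\mathbf 1_{I_k}^\top$, $A=KY$ or $A=Y^1+(K-1)Y$, and set $q=\operatorname{diag}A$. For (ii), take $Y=\frac1K\bigoplus_Q\theta_QA^Q$. For (iii), take $Y^1=\mathbf 1_I\mathbf 1_I^\top$ and $Y=A/(K-1)$. In both cases $y=\operatorname{diag}Y\le\frac12\mathbf 1$, and the linear constraints follow directly. If $Y\succeq0$, the Cauchy–Schwarz inequality gives $Y\succeq Y\mathbf 1\mathbf 1^\top Y/(\mathbf 1^\top Y\mathbf 1)=yy^\top$. ∎

The next lemma repairs a matrix whose row sums are too small.

**Lemma 2 (Completion).** *Let $B$ be symmetric with entries in $[0,1-\varepsilon]$, and suppose that $r_i=n-1-\sum_{j\ne i}B_{ij}\ge0$ for all $i$. Partition the indices into groups $G$ with $r(G)=\sum_{i\in G}r_i\ge4n^2/\varepsilon$. Then there is a kernel $A$, positive semidefinite if $B$ is, with*
$$
\operatorname{cost}(A)\le\operatorname{cost}(B)+\frac1{2n}\sum_G r(G)\operatorname{diam}(G)^2 .
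$$

*Proof.* Fix a group and write $R=r(G)\ge4\max_ir_i$. For $x\ge\sqrt R$, the number $u_i=2r_i/(x+\sqrt{x^2-4r_i})$ solves $u_i(x-u_i)=r_i$ and lies in $[r_i/x,2r_i/x]$. Thus $\sum_{i\in G}u_i\ge x$ at $x=\sqrt R$, and $\sum_{i\in G}u_i\le x$ at $x=\sqrt{2R}$. Choose $x$ so that equality holds.

The matrix $uu^\top$ then has off-diagonal row sums $r_i$ and entries at most $4n^2/R\le\varepsilon$. Add these matrices to $B$, one for each group, and raise the diagonal to $1$. ∎

## 3. An Uncertainty Principle for Positive Definite Densities

Among the probability densities $f\le1$ on $\mathbb R^d$, the indicator of the centered ball of unit volume has the least second moment $\int\|x\|^2f$, namely
$$
U_d=\frac{d}{d+2}\cdot\frac{\Gamma(1+d/2)^{2/d}}{\pi}\sim\frac d{2\pi e}.
$$
Call such a density *admissible* if it is also continuous and positive definite. Let $V_d$ be the infimum of the second moment over admissible densities. By scaling,
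$$
0\le f\le b,\quad \textstyle\int f=a\quad\Longrightarrow\quad \int\|x\|^2f\ge U_d\,a\,(a/b)^{2/d}, \tag{2}
$$
and $U_d$ may be replaced with $V_d$ if $f$ is continuous and positive definite.

**Theorem 1 (Least Second Moment).** *We have $V_d\ge d/\pi^2$ for every $d$, and $V_d/d\to1/\pi^2$ as $d\to\infty$.*

For comparison, the Gaussian $e^{-\pi\|x\|^2}$ has second moment $d/(2\pi)$. The autocorrelation of the ball, which corresponds to an actual cluster, has second moment $2U_d\sim d/(\pi e)$.

Throughout this section, $\lambda=d/2$.

### 3.1. Proof of the Lower Bound

Tensor powers of an admissible density are admissible and have the same second moment per dimension. It therefore suffices to show that $\liminf V_d/d\ge1/\pi^2$ along even $d$.

*Step 1: A three-lines estimate.* Let $f$ be admissible with $\mu=\int\pi\|x\|^2f<\infty$. Then $0\le\hat f\le1$ and $\int\hat f=f(0)\le1$. Integrate the Parseval identity $\int fe^{-\pi t\|x\|^2}=t^{-\lambda}\int\hat fe^{-\pi\|w\|^2/t}$ against $t^{z-1}dt$. For $0<\operatorname{Re}z<\lambda$, this gives
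$$
\phi(z):=\int(\pi\|x\|^2)^{-z}f(x)\,dx=\frac{\Gamma(\lambda-z)}{\Gamma(z)}\int(\pi\|w\|^2)^{z-\lambda}\hat f(w)\,dw. \tag{3}
$$

Set $g(z)=\phi(z)(\lambda-z)/(\lambda+z)$. Use the first integral for $\operatorname{Re}z\le\lambda/2$, and the second together with Stirling's formula for $\operatorname{Re}z\ge\lambda/2$. This shows that $g$ is analytic in the strip and extends to a bounded continuous function on its closure. As $\lambda$ is an integer, on the two edges we have
$$
|g(it)|\le1,\qquad |g(\lambda+it)|\le\Big|\frac{\Gamma(-it)}{\Gamma(\lambda+it)}\Big|=\prod_{j=0}^{\lambda-1}|j+it|^{-1}.
$$

Hirschman's three-lines lemma bounds $\log|g|$ by the Poisson integral of its boundary values (Grafakos 2014, Lemma 1.3.8). The left edge contributes at most zero, so for $0<\theta<1$,
$$
\log g(\theta\lambda)\le-\int_{\mathbb R}\frac{\sin\pi\theta}{2(\cosh\pi\tau+\cos\pi\theta)}\sum_{j=0}^{\lambda-1}\log|j+i\lambda\tau|\,d\tau .
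$$
Jensen's inequality gives $\phi(\theta\lambda)\ge\mu^{-\theta\lambda}$. Dividing by $\theta\lambda$ and letting $\theta\downarrow0$, we obtain
$$
\log\frac\mu\lambda\ge-\frac2\lambda+\frac1\lambda\sum_{j=0}^{\lambda-1}J\Big(\frac j\lambda\Big),\qquad J(x)=\int_{\mathbb R}\frac{\pi}{4\cosh^2(\pi\tau/2)}\log|x+i\tau|\,d\tau. \tag{4}
$$

*Step 2: Evaluation.* The weight in (4) is a logistic density with characteristic function $a/\sinh a$. Hence, for $x>0$,
$$
J'(x)=\int_0^\infty\frac{ae^{-ax}}{\sinh a}\,da=\sum_{k\ge0}\frac2{(x+2k+1)^2}=\frac12\psi'\Big(\frac{x+1}2\Big).
$$
The function $J$ is continuous on $[0,\infty)$, and $J(x)-\log x\to0$ at infinity. Therefore $J(x)=\psi(\frac{x+1}2)+\log2$, and the right side of (4) converges to
$$
\int_0^1J=2\log\frac{\Gamma(1)}{\Gamma(1/2)}+\log2=\log\frac2\pi .
$$
Since $\mu/\lambda=\frac{2\pi}d\int\|x\|^2f$, the lower bound follows. ∎

### 3.2. Proof of the Upper Bound

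We use signed mixtures of Gaussians. For a signed measure $\nu$ with $\int(1+e^{(\lambda+1)u})\,d|\nu|<\infty$, define
$$
H(s)=\int\exp(-se^{-u})\,d\nu(u),\qquad \Psi(z)=\int e^{zu}\,d\nu(u),\qquad h(x)=H(\pi\|x\|^2).
$$
We call $\Psi$ the *multiplier* of the mixture. Gaussian integration gives
$$
h(0)=\Psi(0),\qquad\textstyle\int h=\Psi(\lambda),\qquad\int\pi\|x\|^2h=\lambda\Psi(\lambda+1). \tag{5}
$$
It also shows that $\hat h$ is the mixture with multiplier $\Psi(\lambda-z)$. Thus $\hat h=h$ whenever $\Psi(z)=\Psi(\lambda-z)$. The task is to make such a mixture nonnegative while $\Psi(\lambda+1)$ is close to $2/\pi$.

*Step 1: The multiplier.* Fix $0<\varepsilon<1/2$. Constants below may depend on $\varepsilon$ but not on $\lambda$. Let
$$
\omega(a)=(1-2\varepsilon)\frac{e^{-a}}{a^2\cosh(a/2)}\quad\text{for }a\in[\varepsilon,1/\varepsilon],
$$
and let $\omega=0$ elsewhere. There is $\delta\in(0,1)$ such that
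$$
\omega(a)\cosh\big(a(\sigma-\tfrac12)\big)\le(1-\varepsilon)\frac{e^{-\sigma a}}{a^2}\qquad\text{for }0\le\sigma\le1+\delta. \tag{6}
$$
Indeed, for $\sigma\le1$ this holds with the factor $1-2\varepsilon$, and $\omega$ has compact support. Define
$$
\Psi(z)=e^{-\lambda\eta(z/\lambda)},\qquad \eta(\sigma)=\int\omega(a)\Big[\cosh\big(a(\sigma-\tfrac12)\big)-\cosh\tfrac a2\Big]da. \tag{7}
$$
The exponent is the Laplace transform of a finite signed measure $\nu_0$ with compact support. Hence $\Psi$ is the multiplier for $\nu=\sum_k\nu_0^{*k}/k!$, and $|\nu|$ has all exponential moments. Moreover, $\Psi(z)=\Psi(\lambda-z)$ and $\Psi(0)=1$.

Let $M=\Gamma\Psi$. By Fubini's theorem, the Mellin formulas for $e^{-s}$ carry over to $H$. For $m>0$,
$$
M(m)=\int_0^\infty H(s)s^{m-1}ds,\qquad H(s)=\frac1{2\pi}\int_{\mathbb R}M(m+it)s^{-m-it}dt. \tag{8}
$$

*Step 2: Positivity at intermediate radii.* Let $1\le m\le m_1:=(1+\delta)\lambda$ and $\sigma=m/\lambda$. Malmstén's formula for $\log\Gamma$ gives
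$$
\log\frac{\Gamma(m)}{|\Gamma(m+it)|}=\int_0^\infty\frac{(1-\cos tu)e^{-mu}}{u(1-e^{-u})}du\ \ge\ \int_0^\infty\frac{(1-\cos tu)e^{-mu}}{u^2}du=\int_0^{|t|}\arctan\frac vm\,dv .
$$
On the other hand,
$$
\log\frac{|\Psi(m+it)|}{\Psi(m)}=\lambda\int\omega(a)\cosh\big(a(\sigma-\tfrac12)\big)\Big(1-\cos\frac{at}\lambda\Big)da. \tag{9}
$$
By (6) and the substitution $a=\lambda u$, expression (9) is at most $(1-\varepsilon)\int_0^{|t|}\arctan(v/m)\,dv$. Concavity of the arctangent now yields
$$
\frac{|M(m+i\sqrt m\,y)|}{M(m)}\le\exp\Big(-\varepsilon\int_0^{|y|}\arctan v\,dv\Big). \tag{10}
$$
This bound is integrable in $y$ and independent of $m$ and $\lambda$.

Put $\Lambda=\log M$, so that $\Lambda''(m)=\psi'(m)-\eta''(\sigma)/\lambda$. Inequality (6) gives $0\le\eta''(\sigma)\le(1-\varepsilon)/\sigma$. Together with $1\le m\psi'(m)\le2$, this implies
$$
\varepsilon\le m\Lambda''(m)\le2. \tag{11}
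$$
Furthermore, $|\Lambda'''(m+it)|\le|\psi''(m)|+O(\lambda^{-2})=O(m^{-2})$, uniformly in $t$. At the point $s_m=e^{\Lambda'(m)}$, formula (8) therefore becomes
$$
H(s_m)=\frac{\sqrt m\,M(m)}{2\pi s_m^{m}}\int_{\mathbb R}\exp\Big(-\tfrac12m\Lambda''(m)y^2+O\big(|y|^3/\sqrt m\big)\Big)dy,
$$
where the integrand is dominated by (10). As $m\to\infty$, the integral differs from $(2\pi/(m\Lambda''(m)))^{1/2}\ge\sqrt\pi$ by $o(1)$, uniformly in $\lambda$. Hence there is a constant $m_0$ such that $H>0$ on $[s_{m_0},s_{m_1}]$. Note that $s_{m_0}$ stays bounded as $\lambda\to\infty$.

*Step 3: Positivity at small radii.* Moving the contour in (8) across the pole at $0$ gives
$$
H(s)=1+\frac1{2\pi}\int_{\mathbb R}\Gamma(-\tfrac12+it)\,\Psi(-\tfrac12+it)\,s^{1/2-it}dt .
$$
For large $\lambda$, the symmetry of $\Psi$, the bound $\Psi(-\frac12)\le1$, and (6) and (9) imply
$$
|\Psi(-\tfrac12+it)|\le\exp\Big((1-\varepsilon)\lambda\int_0^\infty\frac{1-\cos(at/\lambda)}{a^2}da\Big)=e^{(1-\varepsilon)\pi|t|/2}.
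$$
We also have $|\Gamma(-\frac12+it)|=O(e^{-\pi|t|/2})$, and $\Psi(z)\to e^{-z\eta'(0)}$ pointwise. By dominated convergence, $H(s)\to\exp(-se^{\eta'(0)})$ uniformly on bounded intervals. Thus $H>0$ on $[0,s_{m_1}]$ for large $\lambda$.

*Step 4: Averaging away the tail.* Beyond $s_{m_1}$, the function $H$ may change sign. By (8) and (10), however, $|H(s)|\le C\sqrt\lambda\,M(m_1)s^{-m_1}$. Let $b=1/\varepsilon$. Since $\Lambda$ is convex on $[1,m_1]$ by (11),
$$
\int_{s_{m_1}}^\infty|H(s)|s^{\lambda+b-1}ds\le\frac{C\sqrt\lambda}{\delta\lambda-b}\,e^{\Lambda(m_1)+(\lambda+b-m_1)\Lambda'(m_1)}\le\frac{C\sqrt\lambda}{\delta\lambda-b}\,M(\lambda+b).
$$
For large $\lambda$, this is less than $M(\lambda+b)=\int_0^\infty H(s)s^{\lambda+b-1}ds$. Together with Step 3, we conclude that
$$
\int_0^{s}H(r)\,r^{\lambda+b-1}dr\ge0\qquad\text{for all }s\ge0. \tag{12}
$$

Now define
$$
F(s)=b(\lambda+b)\int_0^\infty\!\!\int_0^\infty H(se^{v-u})\,e^{-(\lambda+b)u-bv}\,du\,dv .
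$$
The inner integral is a positive multiple of (12) evaluated at $se^v$, so $F\ge0$. The function $F$ is again a signed Gaussian mixture, with multiplier
$$
\Psi(z)\,\frac{b(\lambda+b)}{(\lambda+b-z)(b+z)},\qquad -b<\operatorname{Re}z<\lambda+b.
$$
This multiplier is invariant under $z\mapsto\lambda-z$ and equals $1$ at $z=0$. Hence $f(x)=F(\pi\|x\|^2)$ is continuous and satisfies $\hat f=f\ge0$ and $f(0)=\int f=1$. It is therefore admissible, and (5) gives
$$
\limsup_{d\to\infty}\frac{2\pi V_d}{d}\le\frac{e^{-\eta'(1)}}{1-\varepsilon},\qquad \eta'(1)=(1-2\varepsilon)\int_\varepsilon^{1/\varepsilon}\frac{e^{-a}\tanh(a/2)}a\,da .
$$
As $\varepsilon\downarrow0$, Frullani's integral and Wallis's product show that $\eta'(1)\to\sum_{k\ge1}(-1)^{k-1}\log\frac{k+1}k=\log\frac\pi2$. This proves Theorem 1. ∎

**Remark 1.** Let $f$ be any continuous positive definite probability density. Applying Theorem 1 and (2) to $f$ and to $\hat f/f(0)$ shows that the product of their second moments is at least $d^2/\pi^4$. Our self-dual examples show that this is asymptotically sharp. The least such product is, up to normalization, the multivariate Laue constant studied by Dreier et al. (2001).

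## 4. Relaxation Gaps for Densely Sampled Data

We now consider data that spread out continuously.

**(E) Equidistribution:** We have $d\ge3$, and $\rho$ is a continuous, strictly positive probability density on $[0,1]^d$. The datasets lie in $[0,1]^d$. As $N\to\infty$, their empirical distributions converge weakly to $\rho$, while $K$ is fixed and $n/N\to p\in(0,1/K]$.

Independent samples from $\rho$ satisfy the convergence requirement almost surely. For $0<\alpha\le1$, let
$$
\Theta(\alpha)=\min\Big\{\frac1\alpha\int\theta\,\rho^{1-2/d}\ :\ 0\le\theta(x)\le1,\ \int\theta\rho=\alpha\Big\}.
$$
This is the mean of $\rho^{-2/d}$ over the densest share $\alpha$ of the population. It is continuous in $\alpha$ and lies between two positive constants.

Let $W_d$ be the infimum of the second moments of the Voronoi cells of lattices with unit covolume. The cubic lattice shows that $W_d\le d/12$. A theorem of Poltyrev states that $W_d/d\to1/(2\pi e)$; see Zamir and Feder (1996).

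**Theorem 2 (Asymptotic Values).** *For every $\zeta>0$ there is $p_0=p_0(\zeta,\rho)>0$ with the following property. If Assumption (E) holds with $p\le p_0$, then for all large $N$,*
$$
\Big|\frac{\min\mathcal R_{\rm LP}}\Sigma-\frac{U_d}2\Big|\le\zeta,\qquad\Big|\frac{\min\mathcal R_{\rm SDP}}\Sigma-\frac{V_d}2\Big|\le\zeta,\qquad U_d-\zeta\le\frac{\min\mathcal P}\Sigma\le W_d+\zeta,
$$
*where $\Sigma=Kn\,p^{2/d}\,\Theta(Kp)$.*

The threshold $p_0$ does not depend on $K$. The theorem thus covers everything from one cluster among outliers to a balanced partition of the whole dataset.

*Proof.* Step 1 proves the three lower bounds, and Steps 2 and 3 prove the upper bounds. Let $c$ equal $U_d/2$, $V_d/2$ or $U_d$ for the LP, the SDP or $\mathcal P$, respectively.

Fix a small $\kappa>0$. For a cube $Q$, write $\rho_Q=\sup_Q\rho$ and $h_Q=(p/\rho_Q)^{1/d}$. Choose $\ell$ with $1/\ell\in\mathbb N$ such that $\rho\ge(1-\kappa)\rho_Q$ on $Q\cap[0,1]^d$ for every cube $Q$ of side $\ell$. We then take $p$ small and finally $N$ large. Terms $o(1)$ refer to $N\to\infty$.

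*Step 1: Lower bounds.* In this step we write $p$ for $n/N$, which changes the claims by $o(1)$. Weak convergence on a compact set implies convergence in Wasserstein distance. We can therefore partition $[0,1]^d$ into sets $\Omega_i$ of $\rho$-mass $1/N$ with $\sum_i\int_{\Omega_i}\|x-\xi_i\|^2\rho=o(1)$.

Take an optimal solution and its matrix $A$ from Lemma 1(i). Draw $(i,j)$ with probability $A_{ij}/(Kn^2)$. Then draw $X$ and $X'$ independently from $\rho$ conditioned on $\Omega_i$ and $\Omega_j$. By (1), the density of $X$ is at most $\rho/(Kp)$, and the conditional density of $X'$ given $X$ is at most $\rho/p$. The first bound implies
$$
\frac{\operatorname{cost}(A)}{Kn}=\tfrac12\mathbb E\|X-X'\|^2+o(1),\qquad\mathbb E\,\rho(X)^{-2/d}\ge\Theta(Kp). \tag{13}
$$

For the cells $Q$ of a grid of mesh $\ell$, put $m_Q=\mathbb P(X\in Q)$ and $e_Q=\mathbb P(X\in Q,X'\notin Q)$. Averaging over translations of the grid shows that we may assume $\sum_Qe_Q\le\sqrt d\,\mathbb E\|X-X'\|/\ell$. We claim that
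$$
\tfrac12\mathbb E\|X-X'\|^2\ge c\sum_Qh_Q^2\,(m_Q-2e_Q). \tag{14}
$$

For the relaxations, let $g_i=\rho\,\mathbf 1_{\Omega_i\cap Q}$. On the event $X,X'\in Q$, the difference $X'-X$ has the subprobability density
$$
f_Q(x)=\frac1{Kp^2}\sum_{i,j}A_{ij}\int g_i(v)\,g_j(v+x)\,dv .
$$
This function is continuous, has integral $m_Q-e_Q$, and is bounded by $m_Q\rho_Q/p$. It is positive definite if $A\succeq0$. By (2), its second moment is at least
$$
2c\,h_Q^2\,m_Q(1-e_Q/m_Q)^{1+2/d}\ge2c\,h_Q^2(m_Q-2e_Q).
$$
Summing over $Q$ proves (14).

For $\mathcal P$, condition on the cluster $k$ containing $i$ and $j$. Then $X$ and $X'$ are independent and have a common density at most $\rho/p$. Let $t_{kQ}=\mathbb P(X\in Q\mid k)$. Applying (2) in each cell shows that the conditional variance of $X$ is at least $U_d\sum_Qh_Q^2t_{kQ}^{1+2/d}$. Since $t_{kQ}^{1+2/d}\ge t_{kQ}^2$ and $\frac1K\sum_kt_{kQ}^2=m_Q-e_Q$, we again obtain (14).

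Write $s^2=\frac12\mathbb E\|X-X'\|^2$. Relations (13) and (14) give
$$
s^2\ge c\,p^{2/d}\big((1-\kappa)\Theta(Kp)-Cs/\ell\big),
$$
where $C$ depends only on $d$ and $\rho$. Either $s^2\ge cp^{2/d}\Theta(Kp)$, or $s=O(p^{1/d})$. In both cases $s^2\ge(1-2\kappa)cp^{2/d}\Theta(Kp)$ for small $p$, uniformly in $K$.

*Step 2: Upper bounds for the relaxations.* Fix $\zeta'>0$. Choose $\varepsilon>0$ and a continuous even probability density $f\le1-\varepsilon$ with $\frac12\int\|x\|^2f\le c+\zeta'$. For the SDP, we take a slight dilation of a nearly optimal admissible density. For the LP, we mollify and dilate the indicator of the ball. These choices are made before that of $\kappa$.

Partition $[0,1]^d$ into $\ell^{-d}$ cubes $Q$ of side $\ell$, containing $N_Q$ datapoints each. On the datapoints in $Q$, define
$$
B_{ij}=(1-\kappa)\,f\big((\xi_i-\xi_j)/h_Q\big).
$$
This matrix is positive semidefinite in the SDP case. By weak convergence and equicontinuity, uniformly in $x\in Q$,
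$$
\frac1n\sum_{j:\,\xi_j\in Q}f\Big(\frac{x-\xi_j}{h_Q}\Big)\longrightarrow\frac1p\int_Qf\Big(\frac{x-v}{h_Q}\Big)\rho(v)\,dv .
$$
The limit is at most $1$, and its $\rho$-average over $Q$ is at least $1-2\kappa$ for small $p$. The deficits of Lemma 2 therefore satisfy
$$
r_i\ge\kappa n/2,\qquad \textstyle\sum_ir_i\le4\kappa nN_Q .
$$
These bounds remain valid if we first delete up to $n$ points from $Q$, because this adds at most $n^2$ to the total deficit. Weak convergence also gives $\operatorname{cost}(B)\le(c+\zeta'+o(1))N_Qh_Q^2$.

Order the points of $Q$ along a space-filling curve that is Hölder continuous with exponent $1/d$, such as Hilbert's. By concavity, any division into $g$ consecutive groups satisfies
$$
\textstyle\sum_G\operatorname{diam}(G)^2\le C_d\,\ell^2g^{1-2/d}, \tag{15}
$$
where $C_d$ denotes a constant depending only on $d$. For small $p$, we can greedily form consecutive groups with $4n^2/\varepsilon\le r(G)\le9n^2/\varepsilon$. There are $g\le\varepsilon\kappa N_Q/n$ of them. Since $\ell^2(n/N_Q)^{2/d}\le2h_Q^2$, Lemma 2 yields a kernel $A^Q$ with
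$$
\operatorname{cost}(A^Q)\le\big(c+\zeta'+o(1)+C_d\,\varepsilon^{-2/d}\kappa^{1-2/d}\big)N_Qh_Q^2\le(c+2\zeta')N_Qh_Q^2 .
$$
The last inequality holds for small $\kappa$ because $d\ge3$.

Choose $\theta_Q\in[0,1]$ with $\sum_Q\theta_QN_Q=Kn$ by filling the cubes in order of decreasing $\rho_Q$. As $\rho_Q\ge\rho$ on $Q$, we have
$$
\textstyle\sum_Q\theta_QN_Qh_Q^2\le(1+o(1))\Sigma. \tag{16}
$$
If $K=1$, then $\theta_Q\le n/N_Q\le1/2$. Lemma 1(ii) now gives the upper bound.

In the anchored case, we first remove $n$ points, including $\xi_1$, from the cube containing $\xi_1$, and we use Lemma 1(iii). The removed cluster costs at most $nd$. This is $O(p^{1-2/d})\Sigma$ because $K=1/p$.

*Step 3: Upper bound for $\mathcal P$.* Take a nearly optimal lattice and scale its Voronoi cells to volume $h_Q^d/(1-\kappa)^2$. Each cell contained in $Q$ has $\rho$-mass between $p/(1-\kappa)$ and $p/(1-\kappa)^2$. For large $N$, we can therefore form one cluster from each such cell. Its cost is at most the sum of the squared distances from all datapoints in the cell to the lattice point. For small $\kappa$, this is at most $(W_d+\zeta')nh_Q^2$.

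For small $p$, at most $3\kappa N_Q$ points of $Q$ remain. Group them into clusters along the curve, leaving fewer than $n$ points. By (15), these clusters cost at most $C_d\kappa^{1-2/d}N_Qh_Q^2$ in total. We thus obtain $\lfloor N_Q/n\rfloor$ clusters in $Q$ with average cost at most $(W_d+2\zeta')nh_Q^2$.

Keep the $\lfloor\theta_QN_Q/n\rfloor$ cheapest clusters in each cube. If only one $\theta_Q$ is positive, this gives exactly $K$ clusters. Otherwise $Kn>\min_QN_Q$, so $1/K=O(p)$, and at most $\ell^{-d}$ clusters are missing. We form them arbitrarily from unused points at cost $O(p^{1-2/d})\Sigma$. Inequality (16) completes the proof. ∎

**Corollary 1 (Certified Fractions).** *Under Assumption (E), let $N\to\infty$ and then $p\to0$, with $K$ depending arbitrarily on $p$. All limit points of the certified fractions lie in*
$$
\Big[\frac{U_d}{2W_d},\ \frac12\Big]\ \text{ for the LP},\qquad\Big[\frac{V_d}{2W_d},\ \frac{V_d}{2U_d}\Big]\ \text{ for the SDP}.
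$$
*The second interval lies in $[6/\pi^2,1]$ for every $d\ge3$. As $d\to\infty$, the two intervals shrink to $1/2$ and $e/\pi$, respectively.*

*Proof.* Combine Theorems 1 and 2 with $V_d\le2U_d$, $W_d\le d/12$ and $U_d\sim W_d\sim d/(2\pi e)$. ∎

**Remark 2.** For $N=Kn$ and $K\ge2$, the unanchored SDP minimizes the cost over all positive semidefinite kernels. It thus coincides with the balanced relaxation of Peng and Wei (2007). Theorem 2 shows that anchoring does not improve the leading term of this bound.

## 5. Relaxation Gaps in the Worst Case

No positive fraction can be certified for all datasets and all $K$. For example, let $K=3$ and let the data form two piles of $3n/2$ coincident points. Then $\min\mathcal P>0$, while each pile carries a positive semidefinite kernel of cost zero. For a single cluster with outliers, however, we can determine the worst case exactly.

**Theorem 3 (Integrality Gap).**

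(i) *If $K=1$, then $\min\mathcal R_{\rm LP}\ge\frac12\min\mathcal P$ for every dataset.*

(ii) *For every $\zeta>0$, there are a size $n\ge2$ and a set of $N$ distinct binary datapoints, with $n$ dividing $N$, such that $\min\mathcal R_{\rm SDP}\le(\frac12+\zeta)\min\mathcal P$ for all $K=1,\dots,N/n$.*

Part (i) is the nearest-neighbor argument behind the known factor-2 approximation (Kel'manov and Romanchenko 2012).

Part (ii) uses the following consequence of Tropp (2008, Theorem 1.1). Let $E\in\mathbb S^m$ with $m\ge3$, and let $E'$ be the principal submatrix that retains each index independently with probability $\tau$. Then, with an absolute constant $C$ and the spectral norm on matrices,
$$
\mathbb E\|E'\|\le C\Big(\log m\,\max_{x,y}|E_{xy}|+\sqrt{\tau\log m}\,\max_y\|E_{\cdot y}\|+\tau\|E\|\Big). \tag{17}
$$

*Proof of Theorem 3.* For (i), let $(y,Y)\in\mathcal C_{\rm LP}$ and $y_i>0$. The weights $Y_{ij}/y_i$ lie in $[0,1]$ and sum to $n$. Hence $\sum_jY_{ij}D_{ij}/y_i$ is at least the sum of the $n$ smallest entries in row $i$ of $D$. That sum is at least $\min\mathcal P$, because the centroid minimizes the sum of squared distances. Multiplying by $y_i$ and summing gives $\langle D,Y\rangle\ge n\min\mathcal P$.

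For (ii), let $\operatorname{Ent}$ denote the binary entropy in natural units. Fix $0<\beta'<\beta<1/2$ and $0<\kappa<1$. Fix $n\ge2$ with
$$
n\big(\operatorname{Ent}(\beta)-\operatorname{Ent}(\beta')\big)>\log(n+1). \tag{18}
$$
All limits below are for $d\to\infty$.

For $x,y\in\{0,1\}^d$ at Hamming distance $k$, let $T_{xy}=\beta^k(1-\beta)^{d-k}$. Obtain $T'$ from $T$ by zeroing the entries with $|k-\beta d|>d^{2/3}$. The rows of $T-T'$ sum to $o(1)$, so $\|T-T'\|=o(1)$. The largest entry of $T'$ is $t=e^{-d\operatorname{Ent}(\beta)+o(d)}$. Our dataset retains each point of $\{0,1\}^d$ independently with probability $\tau=d^2t$.

*Step 1: Every cluster is expensive.* A cluster with coordinate means $a_1,\dots,a_d$ costs $n\sum_la_l(1-a_l)$. At most $\exp(n\sum_l\operatorname{Ent}(a_l))$ clusters have these means. The expansion
$$
\operatorname{Ent}(a)=\log2-\sum_{k\ge1}\frac{(1-4a(1-a))^k}{2k(2k-1)}
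$$
shows that $\operatorname{Ent}(a)$ is a concave increasing function of $a(1-a)$. By Jensen's inequality, the expected number of retained clusters with cost at most $nd\beta'(1-\beta')$ is bounded by
$$
(n+1)^de^{nd\operatorname{Ent}(\beta')}\tau^n,
$$
which tends to $0$ by (18). With probability $1-o(1)$, therefore, $\min\mathcal P\ge Knd\,\beta'(1-\beta')$ for all $K$.

*Step 2: There is a cheap kernel.* Let $S$ be the restriction of $T'/\tau$ to the dataset. For each $x\in\{0,1\}^d$, the sum of $T'_{xy}/\tau$ over the retained points $y$ has mean $1-o(1)$ and independent terms in $[0,d^{-2}]$. By Bernstein's inequality, it deviates from its mean by more than $d^{-1/4}$ with probability at most $2e^{-d^{3/2}/3}$. With probability $1-o(1)$, all $2^d$ sums thus equal $1+o(1)$. In particular, $N\ge d^2/2$.

The Walsh characters of degree $j$ are eigenvectors of $T$ with eigenvalue $(1-2\beta)^j$. For fixed $k$, let $T_k\succeq0$ be the part of $T$ in degrees below $k$. Its absolute entries and squared column norms are at most $d^k2^{-d}$, which is at most $t$ for large $d$.

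Consequently, $E=T'-T_k$ has absolute entries at most $2t$, column norms at most $2\sqrt t$, and spectral norm at most $(1-2\beta)^k+o(1)$. Inequality (17) gives
$$
\mathbb E\|E'\|/\tau\le C(1-2\beta)^k+o(1).
$$
Since $S\succeq E'/\tau$ and $k$ is arbitrary, the smallest eigenvalue of $S$ is at least $-o(1)$ with probability $1-o(1)$.

Fix a dataset with all these properties, and delete fewer than $n$ points so that $n$ divides $N$. The properties survive the deletion of any $2n$ points. The matrix $B=\frac12\mathbb I+(1-\kappa)(n-1)S$, where $\mathbb I$ is the identity, is positive semidefinite and has entries in $[0,\frac12]$. Its deficits are $r_i=(n-1)(\kappa+o(1))$. Lemma 2 with a single group gives a positive semidefinite kernel of cost at most $\frac12Nd(\beta+\kappa+o(1))$.

Lemma 1(ii) with $\theta=Kn/N$ now yields, for all $K$,
$$
\frac{\min\mathcal R_{\rm SDP}}{\min\mathcal P}\le\frac{\beta+\kappa+o(1)}{2\beta'(1-\beta')}.
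$$
For the anchored SDP, we set aside a cluster containing $\xi_1$ and use Lemma 1(iii). The extra cost is at most $nd=o(Nd)$. Taking $\beta$ small, $\beta'/\beta$ close to $1$ and $\kappa/\beta$ small proves the claim. ∎

## 6. Conclusion

The two relaxations share the same recovery guarantee on separated data and, for one cluster with outliers, the same worst case. On densely sampled data they differ. There the semidefinite constraint raises the certified fraction from $1/2$ to $e/\pi$ in high dimension, whatever the density and the share of outliers.

These constants are iterated limits, and we have not quantified how small $p$ or how large $N$ must be. We also do not know $V_d$ in fixed dimension, or whether the polyhedral cuts used in branch-and-cut methods can raise the fraction above $e/\pi$.
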